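# COUNTING VISITS: A SHORT PROOF OF THE LEARNING-TIME THEOREM FOR REGRET-BASED FEEDBACK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the main theorem of RegPO (Anonymous, 2027, Theorem 2), which concerns policy optimization in a Hard-Safe tree of depth $H$. Under conditions on the estimated action gaps, the theorem says that regret-based feedback never delays a return threshold above the safe reward, and that it attains return $1-\epsilon$ in time $O(H^2/\epsilon)$. We derive both conclusions by telescoping a product. The comparison becomes one scalar integral inequality. The time bound follows because the failures accumulated at a step are at most logarithmic in the visits to that step. The proof needs no perturbed trajectory, no first-contact argument, and no division of learning into stages. Under the original hypotheses, it also improves the bound to $O(H\log H+H/\epsilon)$, which we show is the optimal order.

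## 1 INTRODUCTION

Language-model agents often have to make many correct decisions before they receive any reward. An early action can then look poor only because the current policy seldom completes what should follow it. Updates based on mean returns suppress that action, and the later decisions receive even less training. RegPO (Anonymous, 2027) addresses this problem by adding an estimate of the optimal advantage to the current-policy advantage. Its central guarantee, Theorem 2, compares the two updates in the *Hard-Safe tree* and bounds the learning time of the combined update.

In this paper, we study how little is needed to prove that guarantee. The only earlier proof we know is in Section F.3 of the RegPO paper. For the comparison, it checks the signs of the off-diagonal derivatives of a vector field, perturbs one trajectory, excludes a first contact, and passes to a limit. For the time bound, it waits for each of the $H$ decisions in turn to reach accuracy $1-\epsilon/(2H)$, and then waits for the root.

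However, the decisions need not be followed one at a time. The error probability at a step is at most inversely proportional to its *accumulated visitation*. Each step therefore accumulates only $O(\log\tau)$ failures by learning time $\tau$, whatever the other steps do. Summing over steps shows that, once $\tau$ is of order $H\log H$, every step has been visited for at least half of the elapsed time. The convergence rate follows at once. For the comparison, we separate variables so that only differences of products remain, and we bound them all by one scalar.

These arguments prove the full theorem, for every initialization and feedback rule that it allows. Our explicit time bound is never larger than the original one, and its order improves from $H^2/\epsilon$ to $H\log H+H/\epsilon$. The complete proof is in Section D. Earlier work, including the ideas we borrow, is discussed in Section C.

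## 2 PRELIMINARIES

**Problem setup.** We use the model of Anonymous (2027).

**Definition 1** (Hard-Safe tree)**.** *Let $H\ge1$ be an integer and let $c\in(0,1)$. At the root, the agent either takes* Safe *and stops with return $c$, or takes* Hard *and faces $H$ consecutive binary decisions. Each of these Hard steps has one correct action. The first incorrect action ends the episode with return $0$, and $H$ correct actions give return $1$.*

Let $p$ be the probability of Hard, and let $q_k$ be the probability of the correct action at Hard step $k$. We number the root as decision $0$ and write $(x_0,x_1,\dots,x_H):=(p,q_1,\dots,q_H)$. Define

$$w_k:=\prod_{j=1}^{k-1}q_j\quad(1\le k\le H+1),\qquad P:=w_{H+1},\qquad V:=(1-p)c+pP.$$

After Hard is chosen, $w_k$ is the probability of reaching step $k$ and $P$ is the probability of success. The expected return is $V$. From the root, decision $k$ is reached with probability $d_k$, where $d_0:=1$ and $d_k:=pw_k$ for $k\ge1$.

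The *gap* at a decision is the value of Hard, or of the correct action, minus the value of its alternative. Under the current policy and under optimal continuation, respectively, the gaps are

$$\Delta^\pi_0=P-c,\quad \Delta^\star_0=1-c;\qquad \Delta^\pi_k=\prod_{j>k}q_j,\quad \Delta^\star_k=1\quad(1\le k\le H). \tag{1}$$

**Learning dynamics.** Each decision has its own logit $\theta_k$, with $x_k=1/(1+e^{-\theta_k})$. Let $\widehat\Delta_k(\tau)$ be the estimated gaps at learning time $\tau$, and fix $\lambda\in[0,1]$. The expected update with the combined advantage $\lambda A^\pi+(1-\lambda)\widehat A$ is

$$\dot\theta_k=x_k(1-x_k)\,d_kD_k,\qquad D_k:=\lambda\Delta^\pi_k+(1-\lambda)\widehat\Delta_k.$$

Equivalently,

$$\dot x_k=x_k^2(1-x_k)^2\,d_kD_k\qquad(0\le k\le H). \tag{2}$$

The initial values are $p(0)=p_0\in(0,1)$ and $q_k(0)=q_0\in(0,1)$ for all $k\ge1$. As in the original theorem, the logit dynamics are assumed to exist for all finite times. It is enough that they hold in integral form, so the estimates may be discontinuous and derivatives may be read almost everywhere.

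A bar denotes the *baseline* run, which has the same initialization and uses $A^\pi$ alone ($\lambda=1$). Each run evaluates (1) at its own policy. For $0<\epsilon<1-c$, let $T(\epsilon):=\inf\{\tau\ge0:V(\tau)\ge1-\epsilon\}$. Asymptotic notation treats all parameters other than $H$ and $\epsilon$ as fixed.

## 3 LEARNING TIME UNDER REGRET-BASED FEEDBACK

### 3.1 From Products to Step-Level Errors

Write $y_+:=\max\{y,0\}$. For numbers $u_j,v_j\in[0,1]$, exchanging one factor at a time gives

$$\prod_j u_j-\prod_j v_j=\sum_j\Big(\prod_{i<j}v_i\Big)(u_j-v_j)\Big(\prod_{i>j}u_i\Big)\le\sum_j(u_j-v_j)_+. \tag{3}$$

Taking $u_j=1$ and $v_j=q_j$ splits the failure probability according to the first mistake:

$$1-P=\sum_{k=1}^H w_k(1-q_k)\le\sum_{k=1}^H(1-q_k). \tag{4}$$

We use (3) to compare the learner with the baseline, and (4) to compare it with the optimal policy.

### 3.2 Guarantees in the Hard-Safe Tree

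**Theorem 1.** *Consider the dynamics (2).*

*(a) Suppose $\widehat\Delta_k\ge\Delta^\pi_k$ for all $k$ and $\tau$. Then $x_k(\tau)\ge\bar x_k(\tau)$ for all $k$ and $\tau$. Consequently, each Hard step is reached with at least its baseline probability, and each return threshold above $c$ is attained no later than in the baseline run.*

*(b) Suppose that, for some $\beta\in(0,1]$ with $\alpha:=(1-\lambda)\beta\ge c$, we have $\widehat\Delta_k\ge(1-\beta)\Delta^\pi_k+\beta\Delta^\star_k$ for all $k$ and $\tau$. Set $\kappa:=\alpha p_0q_0^2$. Then*

$$1-V(\tau)\le\frac2\tau\Big(\frac H\kappa+\frac1{p_0^2}\Big)\qquad\text{for all }\ \tau\ge\tau_0:=\frac{4H\log(2H)}{\kappa}. \tag{5}$$

*In particular, for every $0<\epsilon<1-c$,*

$$T(\epsilon)\le\max\Big\{\frac{4H\log(2H)}\kappa,\ \frac2\epsilon\Big(\frac H\kappa+\frac1{p_0^2}\Big)\Big\}=O\Big(H\log H+\frac H\epsilon\Big). \tag{6}$$

The two parts are proved in Sections D.1 and D.2.

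**Relation to the original statement.** Part (a) contains the first assertion of Theorem 2 of Anonymous (2027). Part (b) implies the second, because $\log(2H)\le H$ and $\epsilon<1$. It also recovers the explicit bound behind that assertion (their Corollary 1), which in our notation is

$$T(\epsilon)\le\frac{2H^2}{\kappa(1-\epsilon/2)\epsilon}+\frac{2}{p_0^2(1-c-\epsilon/2)\epsilon}. \tag{7}$$

Indeed, since $(1-\epsilon/2)\epsilon\le1/2$, the first entry of the maximum in (6) is at most the first term of (7). The second entry is bounded by (7) term by term.

**Optimality of the rate.** The next result is not needed for Theorem 1. It shows that the order in (6) cannot be improved.

**Proposition 1** (Matching lower bound)**.** *Suppose $\widehat\Delta_k\le\Delta^\star_k$ at all Hard steps and times, and set $B:=1/(1-q_0)$. For every $0<\epsilon<1-c$,*

$$T(\epsilon)\ge\max\Big\{\frac{cH}{2\epsilon}-B,\ \frac H2\log\frac{cH}{2B\epsilon}\Big\}.$$

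Exact feedback $\widehat\Delta=\Delta^\star$ with $\lambda\le1-c$ satisfies the hypotheses of both results. Its learning time is therefore $\Theta(H\log H+H/\epsilon)$ for all sufficiently large $H$, uniformly in $\epsilon$. Section E proves Proposition 1 and recovers the exponential lower bound for the baseline.

## A LIMITATIONS

Like the original theorem, our results concern continuous expected updates with a separate logit at each decision. The conditions on the estimated gaps are assumptions, and we do not show that a sampled estimator meets them. The lower bound matches the upper bound in $H$ and $\epsilon$. We do not claim optimal dependence on the other parameters.

## B CONCLUSION

Both conclusions of the Hard-Safe theorem follow from telescoping a product and integrating. Working with accumulated visitation removes the stages of the original time bound. It also accounts for the progress that later steps make while earlier steps are still inaccurate, which is why the shorter argument gives the optimal order.

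## C EXTENDED RELATED WORK

**Regret-Based and Step-Level Feedback.** The model, the hypotheses, the comparison statement, and the exponential baseline bound are due to Anonymous (2027). We retain two observations from their proof: all probabilities increase when $\alpha\ge c$, and ordered probabilities give ordered hitting times above $c$. Identity (4) also appears in their Section F.2, where it relates two losses. We integrate it over learning time, and this replaces their $H+1$ stages. Cheng et al. (2018) earlier analyzed a loss that mixes current-policy and expert advantages. Mousavi-Hosseini & Erdogdu (2026) compare process and outcome rewards for linear autoregressive policies.

**Rates for Softmax Policy Gradient.** Mei et al. (2020) prove an $O(1/\tau)$ rate for tabular softmax policy gradient. The closest precedent for our time bound is Walton (2020), who integrates the derivative of the reciprocal suboptimality to obtain logarithmic regret for a bandit flow. Our estimate at a single decision is that calculation, with accumulated visitation as the clock. Laroche & Tachet des Combes (2022) state asymptotic rates in terms of accumulated state weights. Bounding a sum of reciprocal counts by a logarithm is also standard in regret analysis (Lattimore & Szepesvári, 2020). The step we add is (9), where these single-decision bounds themselves force enough visitation at every depth.

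**Differential Inequalities.** The comparison in Theorem 1(a) is an instance of the classical theory of Müller (1927) and Kamke (1932), whose first-contact method the original proof follows. Combining positive parts with the inequality of Gronwall (1919) is a standard alternative. Separation of variables is likewise standard, and Osband (2026) uses it for policy-gradient flows on sigmoid decisions. Here the two devices give one inequality that covers the root and all Hard steps. We invoke no comparison theorem and write out the Gronwall step.

## D PROOF OF THEOREM 1

### D.1 Comparison with the Baseline

*Proof of Theorem 1(a).* Let $G(x):=\int_{1/2}^x s^{-2}(1-s)^{-2}\,ds$. The hypothesis gives $D_k\ge\Delta_k^\pi$, so (1) and (2) yield

$$\frac{d}{d\tau}G(x_k)=d_kD_k\ \ge\ \prod_{j\ne k}x_j-c\,\mathbf 1\{k=0\},$$

with equality for the baseline. Put $E:=\sum_{j=0}^H(\bar x_j-x_j)_+$. Subtracting and applying (3),

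$$\frac d{d\tau}\big[G(\bar x_k)-G(x_k)\big]\le\prod_{j\ne k}\bar x_j-\prod_{j\ne k}x_j\le E.$$

The runs start together and $G'\ge1$, so $(\bar x_k-x_k)_+\le\int_0^\tau E$. Summing over $k$ gives $E(\tau)\le(H+1)\int_0^\tau E$. Thus $e^{-(H+1)\tau}\int_0^\tau E$ is nonincreasing, nonnegative, and initially zero. Hence $E\equiv0$, that is, $x_k\ge\bar x_k$ for all $k$.

Taking products gives $d_k\ge\bar d_k$ and $P\ge\bar P$. Whenever $\bar V>c$, we have $\bar P>c$, and so $V-c=p(P-c)\ge\bar p(\bar P-c)=\bar V-c$. □

### D.2 Learning Time from Accumulated Visitation

*Proof of Theorem 1(b).* The hypothesis gives $D_k\ge(1-\alpha)\Delta_k^\pi+\alpha\Delta_k^\star$. By (1),

$$D_k\ge\alpha\quad(k\ge1),\qquad D_0\ge(1-c)P+(\alpha-c)(1-P)\ge(1-c)P.$$

All $x_k$ therefore increase, and (2) gives

$$\frac d{d\tau}\frac1{1-q_k}=q_k^2\,p\,w_kD_k\ge\kappa w_k,\qquad \frac d{d\tau}\frac1{1-p}=p^2D_0\ge(1-c)p_0^2P.$$

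Define the accumulated visitation $W_k(\tau):=\int_0^\tau w_k$, so that $\tau=W_1\ge\dots\ge W_{H+1}$. Integrating gives, for $\tau>0$,

$$1-q_k\le\frac1{1+\kappa W_k},\qquad (1-c)(1-p)\le\frac1{p_0^2W_{H+1}}. \tag{8}$$

Now integrate the identity in (4) and insert (8):

$$\tau-W_{H+1}=\sum_{k=1}^H\int_0^\tau w_k(1-q_k)\le\sum_{k=1}^H\int_0^\tau\frac{\dot W_k}{1+\kappa W_k}\le\frac H\kappa\log(1+\kappa\tau). \tag{9}$$

The right side is at most $\tau/2$ for $\tau\ge\tau_0$. Indeed, $\log(1+y)/y$ is decreasing, and $1+\kappa\tau_0\le(2H)^2$ because $\log(2H)\le H-\tfrac14$. For such $\tau$, every $W_k$ is therefore at least $\tau/2$, and (4) and (8) give

$$1-V=(1-c)(1-p)+p(1-P)\le\frac2{p_0^2\tau}+\frac{2H}{\kappa\tau}.$$

This is (5), and (6) follows. □

## E LOWER BOUNDS ON LEARNING TIME

The lower bound reverses the estimates of Section D.2.

*Proof of Proposition 1.* At each Hard step $D_k\le1$, so (2) gives $\frac d{d\tau}(1-q_k)^{-1}\le w_k$. Hence

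$$1-q_k\ge\frac1{B+W_k}. \tag{10}$$

We may assume that $T:=T(\epsilon)$ is finite. At time $T$, the return is a convex combination of $c$ and $P$ and is at least $1-\epsilon>c$. Therefore $w_k\ge P\ge1-\epsilon>c$ for every $k$.

Let $m:=\lceil H/2\rceil$. At least $H/2$ Hard steps have $k\ge m$, and these satisfy $W_k\le W_m$. By (4) and (10),

$$\epsilon\ge1-P(T)\ge\frac H2\cdot\frac c{B+W_m(T)}.$$

Thus $B+W_m(T)\ge cH/(2\epsilon)$, and the first bound follows from $T\ge W_m(T)$.

For the second bound, integrate the identity in (4), keep the terms with $k\le m$, and apply (10):

$$T\ge\sum_{k=1}^m\int_0^T\frac{\dot W_k}{B+W_k}\ge\frac H2\log\frac{B+W_m(T)}B\ge\frac H2\log\frac{cH}{2B\epsilon}.\qquad\square$$

**Remark 1** (The baseline)**.** For the baseline, (1) and (2) give

$$\frac d{d\tau}\frac1{\bar P}=-\bar p\sum_{k=1}^H(1-\bar q_k)^2\ge-H.$$

A return above $c$ requires $\bar P>c$, so $\bar T(\epsilon)\ge(q_0^{-H}-c^{-1})/H$. This is the exponential lower bound in Proposition 10 of Anonymous (2027).
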